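# How Much Noise Does Stochastic ADMM Need Against an Untrusted Server? Near-Tight Bounds and the Exponent 3/11

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the private stochastic ADMM of Ding et al. (PS-ADMM), a provider with $M$ records takes $S$ noisy single-record steps in each of $K$ rounds and sends only an average of the iterates. We determine, up to polylogarithmic factors, how much Gaussian noise these averages require. We consider unconstrained, convex, $G$-Lipschitz, $L$-smooth losses, a step size $\eta\le1/(8L)$, local condition number $\kappa\ge1$, privacy parameters $\epsilon\le1$ and small $\delta$, and a server that may send arbitrary messages. The inner loop must be long enough to contract and no longer than $M\epsilon$. With $B=M^2\epsilon^2/(KS)$ and $\beta=\eta L$, the necessary and sufficient standard deviation in dimension at least four is

$$\frac{G}{\sqrt B}\max\Big\{1,\min\big\{\kappa,(\kappa\beta^2B^2)^{1/9},(\beta B)^{3/11}\big\}\Big\}+\frac{G}{\sqrt S}\min\big\{\kappa,(\beta S)^{1/3}\big\}.$$

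The exponent $3/11$ comes from a convex loss that stores the effect of a record and releases it at rare random times. A new inequality for contractive noisy iterations shows that no admissible loss leaks substantially more.

**Keywords:** Differential privacy · Stochastic ADMM · Iterate averaging · Privacy amplification · Lower bounds

## 1 Introduction

Organizations that train a model together often cannot pool their records. ADMM lets each of them solve a local problem and exchange only model parameters with a server. These parameters still reveal information, so the local solver is perturbed. The size of the perturbation limits the accuracy of the model.

Ding et al. [7] proposed PS-ADMM, whose local solver takes variance-reduced stochastic gradient steps with Gaussian noise. Following [1,14], they calibrate the noise to $\sigma_0=G\sqrt{KS}/(M\epsilon)$, up to a logarithm, under the condition $KS\gtrsim M^2\epsilon$. This condition demands a quadratic number of steps. The analysis, however, treats every inner iterate as public, while the algorithm sends only their average. We ask how far the guarantee improves when this is taken into account.

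For the last iterate of a convex method, hiding the trajectory amplifies privacy [3,11,15], and related ideas have been applied to ADMM [6]. Such amplification can fail for nonconvex losses [4], and linear losses have been proposed as a heuristic guide to its size [13]. Averages are less well understood. Feldman, Koren and Talwar [10, Sect. 6] showed that an average can be much less private than the last iterate. Their example places a flat phase immediately after the sensitive input. Altschuler and Talwar [3, Sect. 6] list guarantees for the average iterate as an open question. Neither work determines what happens when the sensitive record is drawn repeatedly at secret random times, as in PS-ADMM.

Under the assumptions of Sect. 2.3, our contributions are the following.

- We characterize the noise that PS-ADMM needs against an arbitrary server, up to polylogarithmic factors.
- We show that noise $\tilde O(\sigma_0)$ suffices when $KS\ge\eta L\,M^2\epsilon^2$. For ill-conditioned local problems this threshold is sharp up to polylogarithmic factors.
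- We construct four-dimensional losses that force the exponent $3/11$ below the threshold.
- We prove the matching upper bound through an inequality for general contractive iterations with one modified step.

Section 2 fixes the model, and Sect. 3 states the characterization. Section 4 gives the upper and lower bounds behind it, Sect. 5 compares it with the original calibration, and Sect. 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Statement and Preliminaries

### 2.1 Problem Statement

It suffices to study one provider. Its records define convex, $G$-Lipschitz, $L$-smooth losses $l_1,\dots,l_M$ on $\mathbb R^p$. A globally Lipschitz function cannot be strongly convex, so strong convexity is supplied by a public term $\frac\mu2\|x\|^2$ with $\mu\ge0$.

Let $x^0=0$. In round $k$ the provider receives $z^k,\lambda^k$, sets $v_0=x^k$, and computes for $0\le t<S$

$$v_{t+1}=v_t-\eta\Big[\nabla l_{m_t}(v_t)-\nabla l_{m_t}(x^k)+\frac1M\sum_m\nabla l_m(x^k)+\mu v_t+\lambda^k+\rho(v_t-z^k)+\vartheta_t\Big].$$

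Here $\rho$ is the ADMM penalty. The indices $m_t$ are uniform, $\vartheta_t\sim\mathcal N(0,\sigma^2I)$, and all are independent and secret. The provider sends

$$x^{k+1}=\frac1S\sum_{t=0}^{S-1}\big[(1-\omega)v_t+\omega v_{t+1}\big].$$

We allow any $\omega\in[0,4]$, which covers plain averaging and the choice in [7]. Given the past, this message is equivalent to

$$R=\sum_{t=1}^S\omega_tv_t,\qquad \omega_1=\dots=\omega_{S-1}=1,\quad\omega_S=\omega.$$

### 2.2 Privacy Concerns

Two laws are *$(\epsilon,\delta)$-close* if each assigns to every event at most $e^\epsilon$ times the other's probability, plus $\delta$. We call PS-ADMM *private* if the laws of $(x^1,\dots,x^K)$ are $(\epsilon,\delta)$-close for every two admissible datasets differing in one record [8] and every server strategy.

This adversary is stronger than the eavesdropper described in [7], although the composition argument used there also covers it. One of our three lower bounds uses the server's freedom, and we say which.

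### 2.3 Preliminaries

Set

$$\beta=\eta L,\quad\gamma=\eta(\mu+\rho),\quad\kappa=\frac\beta\gamma,\quad B=\frac{M^2\epsilon^2}{KS},\quad\Lambda=C_0\ln\frac{pKM}\delta,$$

where $C_0$ is a large absolute constant. Throughout we assume

$$0<\gamma\le\beta\le\tfrac18,\qquad\frac{100\Lambda}\gamma\le S\le M\epsilon,\qquad\epsilon\le1,\qquad0<\delta\le\min\Big\{\epsilon^2,\frac1{2M}\Big\}.\tag{1}$$

The convergence theorem of [7] already requires $\gamma S\gtrsim1$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $e^{-c\Lambda}$. For large $C_0$, it stays negligible when multiplied by any of the fixed powers of $pKM/\delta$ that occur below.

Dividing the iterates by $\eta\sigma$ gives the normalized recursion

$$v_{t+1}=\Phi_t(v_t)+\xi_t,\qquad\xi_t\sim\mathcal N(0,I).\tag{2}$$

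The rescaled losses are $\beta$-smooth, with gradients bounded by $P_0=G/\sigma$. Each $\Phi_t(v)$ equals $(1-\gamma)v-\nabla l_{m_t}(v)$ plus a vector independent of $v$. Hence

$$\Phi_t\text{ is }(1-\gamma)\text{-Lipschitz and }I-\Phi_t\text{ is }2\beta\text{-Lipschitz}.\tag{3}$$

Changing the sampled record changes $\Phi_t$ by at most $4P_0$ everywhere. All proofs use these units.

## 3 The Noise Required by Stochastic ADMM

Define $\sigma_0=G/\sqrt B$ and

$$\Gamma_*=\max\Big\{1,\min\big\{\kappa,(\kappa\beta^2B^2)^{1/9},(\beta B)^{3/11}\big\}\Big\},\qquad\sigma_*=\Gamma_*\sigma_0+\frac{G\min\{\kappa,(\beta S)^{1/3}\}}{\sqrt S}.$$

**Theorem 1 (Required Noise).** *Assume (1). PS-ADMM is private whenever $\sigma\ge\Lambda^C\sigma_*$. If $p\ge4$, it is not private for any $0<\sigma\le\Lambda^{-C}\sigma_*$.*

*Proof.* See Sect. 4.

The factor $\Gamma_*$ has four regimes.

| Range of $\beta B$ | $\Gamma_*$ |
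|---|---|
| $\beta B\le1$ | $1$ |
| $1\le\beta B\le\kappa^{11/5}$ | $(\beta B)^{3/11}$ |
| $\kappa^{11/5}\le\beta B\le\kappa^4$ | $(\kappa\beta^2B^2)^{1/9}$ |
| $\kappa^4\le\beta B$ | $\kappa$ |

**Corollary 1.** *Assume (1). If $KS\ge\eta L\,M^2\epsilon^2$, then $\sigma_*\le2\sigma_0$. In general,*

$$\frac{\sigma_*}{\sigma_0}\ge\min\Big\{\kappa,\frac{\eta L\,M^2\epsilon^2}{KS}\Big\}^{3/11}.$$

*Proof.* If $\beta B\le1$, then $\Gamma_*=1$ and $(\beta S)^{1/3}/\sqrt S\le\sqrt\beta\le1/\sqrt B$. The second claim follows from the definition of $\Gamma_*$. ∎

## 4 Privacy Analysis

For $P>0$ let

$$\Gamma(P)=\max\Big\{1,\min\big\{\kappa,(\kappa\beta^2P^4)^{1/5},(\beta P^2)^{3/5}\big\}\Big\}.$$

The next theorem bounds the effect of one modified step, first at the worst position and then at a random one. We write $\mathsf Q\psi$ for the mean of $\psi$ under $\mathsf Q$.

**Theorem 2 (One Modified Step).** *Assume (1). Fix $v_0$ and maps $\Phi_0,\dots,\Phi_{S-1}$ satisfying (3), and let $\mathsf Q$ be the law of $R$ under (2). Let $\mathsf Q_j$ be its law when $\Phi_j$ is replaced by a measurable $\Phi_j'$ with $\sup_v\|\Phi_j'(v)-\Phi_j(v)\|\le P$. Suppose*

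$$P\le\Lambda^{-C}\sqrt S\big/\min\{\kappa,(\beta S)^{1/3}\}.$$

*Then:*

*(a) each $\mathsf Q_j$ is $(3\Lambda^{-3/2},\mathrm{negl})$-close to $\mathsf Q$;*

*(b) for every measurable $\psi$ with $|\psi|\le1$,*

$$\frac1S\sum_{j<S}|\mathsf Q_j\psi-\mathsf Q\psi|\le\Lambda^C\frac{P\,\Gamma(P)}{\sqrt S}\sqrt{\mathsf Q\psi^2}+\mathrm{negl}.$$

*Proof.* See Appendix A.2.

The proof uses coupling by change of measure, as in [2,5], and a stopping-time decomposition of Calderón–Zygmund type. Its main step is to follow a small fraction of the displacement caused by the modified step. The resulting path may be far from the original in law. Each of its states can nevertheless be reached by a cheap shift of the noise. This lets us charge the effect of the modification to the variance of $\psi$ under the unmodified process.

**Theorem 3 (Upper Bound).** *Assume (1). PS-ADMM is private if*

$$P_0\Gamma(P_0)\le\Lambda^{-C}\sqrt B\qquad\text{and}\qquad P_0\min\{\kappa,(\beta S)^{1/3}\}\le\Lambda^{-C}\sqrt S.$$

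*Proof.* See Appendix A.3.

**Theorem 4 (Lower Bounds).** *Assume (1) and suppose PS-ADMM is private. Then:*

*(a) $P_0\le C\sqrt B$;*

*(b) $P_0\min\{\kappa,(\beta S)^{1/3}\}\le C\sqrt{\Lambda S}$;*

*(c) if $p\ge4$, then $P_0\Gamma(P_0)\le\Lambda^C\sqrt B$.*

*Parts (a) and (b) use only an honest server with $z^0=\lambda^0=0$. In (b), the condition on $S$ can be weakened to $1/\gamma\le S\le M$. Part (c) uses a fixed adversarial sequence of server messages.*

*Proof.* See Appendices A.4 and A.5.

Part (a) is the usual Gaussian bound. Part (b) adapts the example of [10] to fixed losses. Part (c) needs a different mechanism, because no prearranged flat phase can follow most of the random sampling times without adding a great deal of variance.

The following informal calculation explains the exponent when $\beta\asymp1$ and $\kappa$ is large. A record displaces a *store* coordinate by $P$, and unit noise takes about $P^2$ steps to erase this. A *read-out* coordinate is normally held tightly. About once every $P^2$ steps, a *clock* coordinate loosens it for $T$ steps and connects it to the store. If its relaxation time is then $J$, its restoring force is about $J^{-1/2}$, so a displacement $P$ lasts for $T=P\sqrt J$ steps. The added variance $TJ^2$ should not exceed the variance $P^2$ accumulated between openings. These relations give $T=P^{6/5}$.

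*Proof of Theorem 1.* The function $\Gamma$ is nondecreasing, and $P\Gamma(P)=\sqrt B$ has the solution $P=\sqrt B/\Gamma_*$. Apply Theorems 3 and 4 with $P_0=G/\sigma$. ∎

## 5 Comparison with the Original Calibration

Take $\epsilon=1$, $\delta=M^{-2}$, $S=M$, $\beta=1/8$, $\kappa=\sqrt M$ and fixed $p\ge4$. For $M^{4/15}\le K\le M$, the required noise is

$$\tilde\Theta\big(G(K/M)^{5/22}\big).$$

For $K$ polynomially smaller than $M$, this is polynomially less than the noise of order $G$ at which the analysis of [7] starts to apply. It is polynomially more than the value $G(K/M)^{1/2}$ obtained by extending that formula outside its range.

The range restriction also matters for the utility result [7, Theorem 4]. With the other parameters fixed and $\delta=M^{-2}$, that result takes $K=\tilde\Theta(M)$ and $S$ independent of $M$. For large $M$, this schedule violates the hypothesis of [7, Theorem 2], and its noise is $\tilde O(M^{-1/2})$. When $\kappa\ge1$, Theorem 4(b) shows that this noise level is not private in the worst case, even with an honest server.

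## 6 Conclusions

Under (1), we have determined up to polylogarithmic factors the noise that PS-ADMM needs against an untrusted server. Hiding the inner loop extends the original calibration down to $KS\approx\eta L\,M^2\epsilon^2$. Below that point, convex losses can force polynomially more noise. We have not determined the exact requirement for an honest server, for projected iterations, or for inner loops outside the range in (1).

## A Appendix

### A.1 Basic Lemmas

A *control* is a sequence $u_t$ determined by the randomness preceding $\xi_t$. Its *energy* is $\sum_t\|u_t\|^2$.

**Lemma 1.** *Let a control have energy at most $\mathcal E\le1$ surely, and put $\mathcal L=\exp(-\sum\langle u_t,\xi_t\rangle-\frac12\sum\|u_t\|^2)$.*

*(i) $\mathbb E[\mathcal LF(\xi+u)]=\mathbb EF(\xi)$ for bounded $F$, and $\|\mathcal L-1\|_2\le2\sqrt{\mathcal E}$.*

*(ii) The density of the law of $\xi+u$ relative to that of $\xi$ is within $2\sqrt{\mathcal E}$ of $1$ in $L^2$.*

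*(iii) The event $|\ln\mathcal L|>2\sqrt{\Lambda\mathcal E}$ has measure at most $2e^{-\Lambda}$ under both $\Pr$ and $\mathcal L\cdot\Pr$. Hence the two laws are $(2\sqrt{\Lambda\mathcal E},2e^{-\Lambda})$-close.*

*Proof.* The identity is Girsanov's formula. Exponential martingales give $\mathbb E\mathcal L^2\le e^{\mathcal E}$ and $\mathbb E\mathcal L^{-1}\le e^{\mathcal E}$, which imply the two $L^2$ bounds. Chernoff's bound under each measure gives (iii). ∎

**Lemma 2.** *If $\mathsf P_0,\mathsf P_1$ are $(a,b)$-close with $a\le1$, then $\mathsf P_1=(1+\phi)\mathsf P_0+\mathsf N_1-\mathsf N_0$, where $1+\phi\ge0$, $|\phi|\le2a$, and each $0\le\mathsf N_i\le\mathsf P_i$ has mass at most $b$.*

*Proof.* Take $\mathsf N_1=(\mathsf P_1-e^a\mathsf P_0)_+$ and $\mathsf N_0=(e^{-a}\mathsf P_0-\mathsf P_1)_+$. ∎

Call a real sequence *typical* if every sum of $n$ consecutive terms has absolute value at most $\sqrt{\Lambda n}$. A sequence of $S$ independent standard Gaussians is typical except with negligible probability.

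**Lemma 3.** *Let $e_{t+1}=a_te_t+\xi_t$, with $a_t\in[0,1]$ and $\xi$ typical. With $c_i=a_{i+1}\cdots a_{t-1}$,*

$$|e_t|\le a_0\cdots a_{t-1}|e_0|+\Big(\Lambda\sum_{i=0}^{t-1}c_i\Big)^{1/2}.$$

*Proof.* Setting $c_{-1}=0$, we have $\sum_ic_i\xi_i=\sum_r(c_r-c_{r-1})\sum_{i=r}^{t-1}\xi_i$. The weights $c_r-c_{r-1}$ are nonnegative and sum to one. Apply typicality and concavity of the square root. ∎

We also use two published results.

- **Gaussian Poincaré inequality.** For Lipschitz $F$ and standard Gaussian $\xi$, $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$.
- **Komlós–Major–Tusnády approximation [12].** A sequence of $n$ independent uniform signs can be coupled with independent standard Gaussians so that, for every $a>0$, all partial sums differ by at most $C\ln n+a$, except with probability $Ce^{-ca}$.

### A.2 Proof of Theorem 2

Put

$$\alpha=\Lambda^{-4},\qquad\tau=\big\lceil\min\{P^2/\alpha,\Lambda/\gamma\}\big\rceil\le S/50,\qquad\varsigma=c\sqrt S/\beta.$$

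The hypothesis on $P$ gives

$$P\tau\le\Lambda^{-3}\varsigma.\tag{4}$$

**Step 1: An independent smoothing term.** Let $m=\lfloor S/20\rfloor$, and let $\bar v$ be the noiseless unmodified trajectory. To *cut* at time $T$, replace $v_T$ by the state reached from $\bar v_{T-m}$ using the same last $m$ maps and noises. For $j<S/2$ cut at $S-6m$, $S-4m$ and $S-2m$. For $j\ge S/2$ cut at $2m$, $4m$ and $6m$.

In the modified and unmodified processes alike, $\mathbb E\|v_{T-m}-\bar v_{T-m}\|\le P+\sqrt{pS}$. Given the noise before step $T-1$, the two versions of $v_T$ are unit Gaussians whose means differ by at most $(1-\gamma)^m\|v_{T-m}-\bar v_{T-m}\|$. The cuts therefore change the laws negligibly in total variation.

Condition on the noise in the $m$ steps before each cut. The output is now a sum of four independent pieces. Write $R$ for the piece containing step $j$, and $Z=Z_1+Z_2+Z_3$ for the others. The noise at times $j,\dots,j+5\tau$ has not been conditioned on. If necessary, extend the last piece beyond $S$ using maps that satisfy (3) and weights $\omega_t=0$.

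The first $m$ steps of each $Z_i$ have free noise. Choose $\phi_0=\phi_m=0$ with $\sum\phi_t=1$, $0\le\phi_t\le C/m$ and $|\phi_{t+1}-\phi_t|\le C/m^2$. By (3) and $\beta m\ge1$, displacing the $t$-th of these states by $\phi_ta$ needs controls of norm at most $C\beta\|a\|/m$. Thus a control of energy at most $\|a\|^2/\varsigma^2$ adds exactly $a$ to $Z_i$.

For bounded $F$, let $\bar F(r)=\mathbb EF(r+Z)$ and $n(r)=\|F(r+Z)\|_2$. Use $Z_1$ to absorb a translation, and $Z_2,Z_3$ to absorb two finite differences. Lemma 1(ii), independence and Cauchy–Schwarz show that on the ball $\|a\|\le\varsigma$,

$$|\bar F(r+a)|\le Cn(r),\qquad\|\nabla\bar F(r+a)\|\le\frac{Cn(r)}\varsigma,\qquad\operatorname{Lip}\big(\nabla\bar F(r+\cdot)\big)\le\frac{Cn(r)}{\varsigma^2}.\tag{5}$$

Differentiability follows from the bound on second differences.

**Step 2: The value function.** Let $\mathcal F_t$ be generated by the noise before step $t$ in the piece $R$, and let $R_t$ be its weighted sum through time $t$. Define

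$$V_t(v,r)=\mathbb E[\psi(R+Z)\mid v_t=v,R_t=r].$$

Let $D_t(v,r,\xi)$ be the change in $V$ over step $t$ when the noise is $\xi$. It has mean zero in $\xi$. Define $D_t^\circ$ in the same way from $\psi(R)$, and put

$$g_t(v,r)^2=\mathbb E_{Z,\xi}D_t^\circ(v,r+Z,\xi)^2\le1.$$

By (5), for $\|a\|,\|a'\|\le\varsigma$,

$$\begin{aligned}\|D_t(v,r+a,\cdot)\|_2&\le Cg_t(v,r),\\ \|D_t(v,r+a,\cdot)-D_t(v,r+a',\cdot)\|_2&\le Cg_t(v,r)\|a-a'\|/\varsigma.\end{aligned}\tag{6}$$

Set $s_t^2=\mathbb Eg_t(v_t,R_t)^2+e^{-\Lambda}$, $t_1=j+5\tau$, $\Sigma_j^2=\sum_{j\le t<t_1}s_t^2$ and $\|\psi\|^2=\mathbb E\psi(R+Z)^2$. Martingale increments are orthogonal given $Z$. Hence, summing over the indices $j$ that share one choice of cuts,

$$\frac1S\sum_j\Sigma_j\le C\sqrt{\tau/S}\,\|\psi\|+\mathrm{negl}.\tag{7}$$

**Step 3: Removing the displacement.** Fix $j$, and run the modified chain $v'$ with the same noise as $v$. Write $\hat v_t,\hat v_t'$ for their images under the maps at step $t$. From step $j$ on, give $v'$ a control $u_t'$ that moves $\hat v_t'$ toward $\hat v_t$ by $\sqrt{\alpha/\tau}$, or onto it if it is closer.

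The difference $\Delta_t=v_t'-v_t$ has norm at most $P$. It vanishes for $t\ge j+\tau$, because either $\sqrt{\alpha\tau}\ge P$ or $P(1-\gamma)^{\tau-1}\le\sqrt{\alpha/\tau}$. The control has energy at most $\min\{\alpha,P^2\}$.

The controlled output is $R+A+Z$, where $A=\sum\omega_t\Delta_t$ and $\|A\|\le4P\tau$. Reveal the noise of $Z_1$ last and use it to subtract $A$. By (4), the total energy is at most $2\alpha$. Lemma 1(iii) proves (a).

For (b), put $\Theta(a)=V_{t_1}(v_{t_1},R_{t_1}+a)$. It satisfies (5) with a random factor $n$ such that $\mathbb En\le\|\psi\|$. In the cut and conditioned model, the difference to be bounded is

$$E_j=\big|\mathbb E[\mathcal L\,\Theta(A)]-\mathbb E\Theta(0)\big|,$$

where $\mathcal L$ belongs to $u'$. Since $\mathbb E[\mathcal L\mid\mathcal F_j]=1$, Lemma 1 gives

$$E_j\le C\min\{1,P\}\Sigma_j+2\,\mathbb E|\Theta(A)-\Theta(0)|+\mathrm{negl}.\tag{8}$$

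Let $\tau_0=\min\{P^2,1/\gamma\}$ and $\hat P=\sqrt\beta P$, so that

$$\Gamma(P)=\max\big\{1,\min\{\beta\tau_0,(\beta\tau_0\hat P^4)^{1/5}\}\big\}.$$

If $\beta\tau_0\le\hat P$, then (b) follows from (7), (8) and $|\Theta(A)-\Theta(0)|\le CnP\tau/\varsigma$. Assume from now on that $\beta\tau_0>\hat P$, which forces $\hat P>1$. Set

$$h=\big\lfloor\beta^{-1}(\beta\tau_0/\hat P)^{2/5}\big\rfloor\in[1,\tau_0],\qquad\nu=\sqrt{\alpha/h},\qquad Q=\frac P{\nu h}\ge1.$$

Define $d_t=0$ for $t<j$, $d_j=P^2$, and $d_t=\|\Delta_t\|^2-\|\hat v_t'-\hat v_t\|^2$ for $t>j$. Then $d_t\ge0$ and $\sum d_t\le2P^2$. For $\theta\in[0,1]$, $t>j$ and every $y$,

$$\big\|\Phi_t(y)-(1-\theta)\hat v_t-\theta\hat v_t'\big\|^2\le\|y-v_t-\theta\Delta_t\|^2+\theta d_t.\tag{9}$$

To see this, use that $\Phi_t$ is 1-Lipschitz and expand both sides with

$$\|y-(1-\theta)a-\theta b\|^2=(1-\theta)\|y-a\|^2+\theta\|y-b\|^2-\theta(1-\theta)\|a-b\|^2.$$

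At $t=j$, (9) holds for $y=v_j$, the only case we need.

**Step 4: A partition of unity.** Consider scales $\ell=h,2h,4h,\dots$ not exceeding $\min\{\tau,P/\nu\}$, and put $\theta_\ell=\nu\ell/P\le1$. A *hat* $I$ of scale $\ell$ is a function $\phi_I(t)=(1-|t-j-i\ell|/\ell)_+$, with $i$ an integer, that does not vanish identically on $[j,j+\tau]$. Call a time $t$ *good* at scale $\ell$ if

$$\theta_\ell\sum_{i=r}^{t-1}d_i\le\alpha(h+t-r)\quad\text{for all }r\le t.\tag{10}$$

A hat is good if every time in its closed support is good at its scale.

There are at most $6Q\ell/h$ bad hats of scale $\ell$. Indeed, take the last bad time $t$ and an $r$ violating (10), and repeat among the times at most $r$. The intervals $[r,t)$ are disjoint, and the intervals $(r,t]$ cover the bad times. Each meets at most $3(h+t-r)/h$ supports. The total is at most $6\theta_\ell P^2/(\alpha h)=6Q\ell/h$.

The hats of the largest scale sum to one on $[j,j+\tau]$. Replace each bad hat by the three hats of half its scale, with weights $\frac12,1,\frac12$, and continue down to scale $h$. This gives

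$$1=\sum_Ic_I\phi_I\quad\text{on }[j,j+\tau],$$

with random $c_I\in[0,1]$. Every hat that occurs is good or has scale $h$.

At most $CQ\ell/h$ hats of scale $\ell$ occur. Below the largest scale, this follows from the count of bad hats. At the largest scale there are at most $3\tau/\ell$ hats, and either $\ell>\tau/2$ or $\ell^2/h>P^2/(4\alpha)\ge\tau/8$.

**Step 5: Following one hat.** Fix a hat $I$ of scale $\ell$. Let $b$ be the later of $j$ and its left endpoint. Let $b'$ be its right endpoint plus $2h$, so that $b'-b\le4\ell$ and $b'\le t_1$. Put

$$\theta(t)=\theta_\ell\phi_I(t),\qquad z_t=v_t+\theta(t)\Delta_t,\qquad\hat z_t=(1-\theta(t))\hat v_t+\theta(t)\hat v_t'.$$

Set $y_t=v_t$ for $t\le b$. For $b\le t<b'$, let $y_{t+1}-z_{t+1}$ be the vector $\Phi_t(y_t)-\hat z_t$ shortened by $\nu$, or zero if its length is less than $\nu$. We have

$$z_{t+1}-\hat z_t-\xi_t=\theta(t)u_t'+(\theta(t+1)-\theta(t))\Delta_{t+1},$$

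and $\Delta_{t+1}$ is $\mathcal F_t$-measurable. So $y$ is a trajectory of the *unmodified* chain with controls $\|u_t\|\le3\nu$. In particular $\|y_t-v_t\|\le12\nu\ell\le12P$.

By (9), the lag $\varrho_t=\|y_t-z_t\|$ satisfies

$$\varrho_{t+1}^2+2\nu\varrho_{t+1}\le\varrho_t^2+\theta(t)d_t.\tag{11}$$

Let $A_I=\sum_t\omega_t\phi_I(t)\Delta_t$ and $B_I=\sum_{t\le b'}\omega_t(y_t-v_t)$. Summing (11) gives the first of the bounds

$$\|A_I-B_I/\theta_\ell\|\le\frac2\nu\sum_t\phi_I(t)d_t,\qquad\|B_I\|\le C\nu\ell^2.\tag{12}$$

At a good time $t$ we have $\varrho_t^2\le2\alpha h$. To see this, sum (11) from the last time at which $\varrho\le\nu h$, and use (10) and $\nu^2h=\alpha$. After the support ends, the lag falls by at least $\nu$ per step until it vanishes. Hence $y_{b'}=v_{b'}$ if $I$ is good.

**Step 6: Each state of $y$ is cheap to reach.** Let $\mathcal G_t\in\mathcal F_t$ be the event that all times up to $t$ in the closed support of $I$ are good. We claim that for each $t\in[b,b']$ there is a control of energy $C\alpha\Lambda$, starting at $j$, whose trajectory $\tilde y$ in the unmodified chain satisfies, on $\mathcal G_t$,

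$$\tilde y_t=y_t,\qquad\|\tilde y_i-v_i\|\le CP\quad(i\le t).\tag{13}$$

If $t\le b+2h$, use $y$ itself. Otherwise let $t'=t-2h$, which is good on $\mathcal G_t$. Let $\theta=\theta(t')$ and $n_i=h+t'-i$. For $j\le i<t'$ define

$$e_i=\Phi_i(\tilde y_i)-(1-\theta)\hat v_i-\theta\hat v_i',\qquad\tilde y_{i+1}=v_{i+1}+\theta\Delta_{i+1}+(1-1/n_i)e_i.$$

The control is $\theta u_i'-e_i/n_i$. With $\tilde\varrho_i=\|\tilde y_i-v_i-\theta\Delta_i\|$, inequality (9) gives

$$\frac{\|e_i\|^2}{n_i^2}+\frac{\tilde\varrho_{i+1}^2}{n_{i+1}}=\frac{\|e_i\|^2}{n_i}\le\frac{\tilde\varrho_i^2+\theta d_i}{n_i}.$$

Summation by parts in (10) gives $\sum_{j\le i<t'}\theta d_i/n_i\le\alpha\Lambda$. So the energy up to $t'$ is at most $C\alpha\Lambda$, and $\|\tilde y_{t'}-y_{t'}\|\le2\sqrt{\alpha\Lambda h}$.

In the remaining $2h$ steps, copy the control of $y$ and also move toward $y$ by up to $\sqrt{\alpha\Lambda/h}$ per step. This closes the gap at energy $C\alpha\Lambda$. The distance bound in (13) follows from $\tilde\varrho_i^2\le2P^2$ and the fact that the gap never grows in the last phase. Finally, switch the control off if it would exceed its energy budget, which does not happen on $\mathcal G_t$. This proves the claim.

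**Step 7: The effect of one hat.** Let $a_I=\sum_{i\le b}\omega_i\Delta_i$ and $r_t=a_I+\sum_{i\le t}\omega_iy_i$. On $\mathcal G_t$, the vector $r_t$ is within $CP\tau\le\varsigma$ of the running sum of $\tilde y$. By (6), (13) and Lemma 1(iii), the variable

$$\zeta_t=\mathbf 1_{\mathcal G_t}\|D_t(y_t,r_t,\cdot)\|_2$$

satisfies $\mathbb E\zeta_t^2\le Cs_t^2$. For $X_t=\mathbf 1_{\mathcal G_t}D_t(y_t,r_t,\xi_t+u_t)$, Lemma 1 applied to one step gives

$$|\mathbb E[X_t\mid\mathcal F_t]|\le6\nu\zeta_t,\qquad\mathbb EX_t^2\le Cs_t^2.$$

Let $\Sigma_I^2=\sum_{b\le t<b'}s_t^2$. Separating the drift from the martingale part,

$$\Big\|\sum_{b\le t<b'}X_t\Big\|_2\le C(1+\nu\sqrt\ell)\Sigma_I\le C\sqrt{\ell/h}\,\Sigma_I.$$

The martingale $V_t(v_t,R_t+a_I)$ starts from the same value as $V_t(y_t,r_t)$ at time $b$. By (6), it changes by at most $C\Sigma_I$ in $L^2$ over $[b,b']$. If $I$ is good, the two paths have the same state at $b'$ and their running sums differ by $B_I$. From $b'$ to $t_1$, the difference of their values is a martingale controlled by the second line of (6). Therefore

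$$\mathbf 1_{\{I\text{ good}\}}\big[\Theta(a_I+B_I)-\Theta(a_I)\big]=Y_I+Y_I',$$

where

$$\|Y_I\|_2\le C\sqrt{\ell/h}\,\Sigma_I,\qquad\|Y_I'\|_2\le C\nu\ell^2\Sigma_j/\varsigma.\tag{14}$$

**Step 8: Summation.** Add the vectors $\omega_t\Delta_t$ in time order. This gives

$$\Theta(A)-\Theta(0)=\sum_Ic_I\sum_t\phi_I(t)\langle\bar e_t,\omega_t\Delta_t\rangle,$$

where $\bar e_t$ is the average of $\nabla\Theta$ along the $t$-th segment. The bad hats of scale $h$ contribute at most $CnQhP/\varsigma=CnP^2/(\nu\varsigma)$.

For a good hat, replace $\bar e_t$ by $\nabla\Theta(a_I)$, then $A_I$ by $B_I/\theta_\ell$, and then the derivative by the finite difference in (14). By (5) and (12), the error is at most

$$\frac{CnP^2\ell^2}{\varsigma^2}+\frac{Cn}{\nu\varsigma}\sum_t\phi_I(t)d_t.$$

There are at most $3\tau/\ell$ hats of scale $\ell$. Using (4), $\ell\le P/\nu$ and the partition of unity, these errors sum, with weights $c_I$, to at most $CnP^2/(\nu\varsigma)$.

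At one scale the intervals $[b,b')$ have bounded overlap. Cauchy–Schwarz and the count in Step 4 give

$$\frac1{\theta_\ell}\mathbb E\sum_Ic_I|Y_I|\le\frac C{\theta_\ell}\sqrt{\frac{Q\ell}h}\sqrt{\frac\ell h}\,\Sigma_j=CQ^{3/2}\Sigma_j.$$

The terms $Y_I'$ contribute at most $CP\tau\Sigma_j/\varsigma\le\Sigma_j$ per scale. There are at most $\Lambda$ scales, so (8) yields

$$E_j\le C\Lambda Q^{3/2}\Sigma_j+\frac{CP^2}{\nu\varsigma}\|\psi\|+\mathrm{negl}.$$

By (7),

$$\frac1S\sum_jE_j\le\frac{\Lambda^C}{\sqrt S}\Big(\tau_0^{1/2}P^{3/2}h^{-3/4}+\beta P^2h^{1/2}\Big)\|\psi\|+\mathrm{negl}.$$

For our choice of $h$, both terms in parentheses are of order $P(\beta\tau_0\hat P^4)^{1/5}=P\Gamma(P)$. Average over the conditioned noise using Jensen's inequality, undo the cuts, and add the two ranges of $j$. This proves (b). ∎

### A.3 Proof of Theorem 3

Let the datasets differ in $l_1$ and $l_1'$. We first change the full-gradient term alone. This shifts each step by at most $2P_0/M$, with total energy at most $4\epsilon^2P_0^2/B$. By Lemma 1, the two transcripts are $(\epsilon/2,\mathrm{negl})$-close.

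It remains to change the sampled terms. Fix a round and its past, and put $q=S/M\le\epsilon$. Let $\mathsf P_s$ be the law of $R$ when each draw of record 1 independently uses $l_1'$ with probability $s$. Then

$$\frac d{ds}\mathsf P_s\psi=\frac1M\sum_j\Big(\mathbb E_s[\psi\mid\text{step }j\text{ uses }l_1']-\mathbb E_s[\psi\mid\text{step }j\text{ uses }l_1]\Big).$$

Compare both conditional means with $\mathsf P_s\psi$. To do so, draw all the maps, apply Theorem 2 with $P=4P_0$, and average over the maps.

Part (a) and Grönwall's inequality show that all the $\mathsf P_s$ are $(Cq\Lambda^{-3/2},\mathrm{negl})$-close. In particular $\mathsf P_s\psi^2\le2\mathsf P_0\psi^2+\mathrm{negl}$. Since $q/\sqrt S=\epsilon/\sqrt{KB}$, part (b) and the hypothesis give

$$|\mathsf P_1\psi-\mathsf P_0\psi|\le\frac\epsilon{\Lambda\sqrt K}\sqrt{\mathsf P_0\psi^2}+\mathrm{negl}.$$

Take $\phi$ from Lemma 2, use $\psi=\phi$, and put $r=\Lambda/\epsilon$. We obtain

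$$|\phi|\le1/r,\qquad|\mathsf P_0\phi|\le\mathrm{negl},\qquad\mathsf P_0\phi^2\le\frac1{r^2K}+\mathrm{negl}.$$

Hence $\mathsf P_0(1+\phi)^r\le1+1/K+\mathrm{negl}$.

Let $\mathsf T_0,\mathsf T_1$ be the two transcript laws, and let $\Pi$ be the product of the $K$ factors $1+\phi$. Then $\mathsf T_0\Pi^r\le3$. After negligible mass is discarded in each round, $\mathsf T_1$ is dominated by $\Pi\,\mathsf T_0$. For every event $\mathcal A$,

$$\mathsf T_1(\mathcal A)\le e^{\epsilon/2}\mathsf T_0(\mathcal A)+3e^{-(r-1)\epsilon/2}+\mathrm{negl}.$$

The reverse inequality follows by symmetry. Combining the two changes proves $(\epsilon,\delta)$-privacy. ∎

### A.4 Proof of Theorem 4(a) and (b)

Both examples use one coordinate.

**(a)** Let all losses be zero, except that $l_1(v)=P_0v$ in one dataset. The sampled terms cancel. The coefficient of $\xi_t$ in $R$ is $c_t=\sum_{r>t}\omega_r(1-\gamma)^{r-t-1}$. It is at most $4/\gamma$, and at least $1/(2\gamma)$ for $t<S/2$.

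Given the past, each round is a Gaussian shift of $(P_0/M)\sum_tc_t/(\sum_tc_t^2)^{1/2}\ge cP_0\sqrt S/M$ standard deviations. The transcript therefore contains a Gaussian shift of size $a\ge cP_0\sqrt{KS}/M$. Privacy gives

$$\tfrac12\le e^\epsilon\Pr[\mathcal N(0,1)>a]+\delta\le\tfrac12e^{\epsilon-a/2}+\delta.$$

Thus $a\le C\epsilon$, which is (a).

**(b)** Let $P=P_0/2$, $h=\min\{1/\gamma,(S/\beta^2)^{1/3}\}\ge1/\beta$ and $X=Ph/2$. Suppose $P\ge C_1\sqrt{\Lambda S}/(\beta h)$ for a large constant $C_1$. Then also $P\ge C_1\sqrt{\Lambda h}$.

In the first dataset, every loss has derivative $-P+\min\{\beta(v-X)_+/2,\,2P\}$. In the second, add $\min\{\beta v_+/2,\,P\}$ to the derivative of $l_1$. All derivatives agree at $x^0=0$, so the variance-reduction correction vanishes in the first round.

On the first dataset, the noiseless path increases by between $P/2$ and $P$ per step until it passes $X$. It converges to a point of $[X+P/(3\beta),X+2P/\beta]$. After $Ch$ steps, it stays at least $P/(6\beta)$ inside the interval $[X,X+4P/\beta]$, on which the loss is quadratic.

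Assume the noise is typical. The deviation from this path obeys $e_{t+1}=a_te_t+\xi_t$ with $a_t\in[0,1]$. For $t\ge Ch$ we have $a_t=1-\gamma-\beta/2$ as long as $|e_t|\le P/(6\beta)$. Lemma 3 and induction give $|e_t|\le C\sqrt{\Lambda h}$ throughout. Summing the linear recursion shows that $R$ differs from its noiseless value by at most

$$C\sqrt\Lambda\,\big(h^{3/2}+\sqrt S/\beta\big)\le C\sqrt{\Lambda S}/\beta.\tag{15}$$

Run the second dataset with the same noise. The maps are increasing, so its path is never higher. Suppose record 1 is drawn at time $j=\lfloor h/8\rfloor$. The first path is then at least $Pj/4$, so this step leaves a gap of at least $cP$. Both paths stay below $X$ until time $3j$, and the gap shrinks by at most a constant factor. Hence $R$ is lower by at least $cPh$, which exceeds twice (15) for large $C_1$.

Leaving the interval given by (15) thus has negligible probability on one dataset and probability at least $(1-\mathrm{negl})/M$ on the other. This contradicts privacy, since $\delta\le1/(2M)$. ∎

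### A.5 Proof of Theorem 4(c)

**Parameters.** Put

$$P=P_0/5,\quad\hat P=\sqrt\beta P,\quad\tau=\min\{1/\gamma,P^2/\Lambda^2\},\quad\bar\Gamma=\min\{\beta\tau,(\beta\tau\hat P^4)^{1/5}\}.$$

We have $\Gamma(P_0)\le\Lambda^3\max\{1,\bar\Gamma\}$. By (a), $P\le CM$, and we may assume $\bar\Gamma\ge\Lambda^{200}$. Define

$$T=\frac{\bar\Gamma}\beta,\quad J=\frac{\Lambda^8}\beta\sqrt{\frac\tau T},\quad U=\Lambda\sqrt J,\quad F=\frac P{\Lambda^2T},\quad Y=\frac{\hat P\sqrt T}\Lambda,\quad E=\frac{\hat P^2}{\Lambda^3},$$

and put $n_0=\lfloor T/\Lambda^4\rfloor$ and $\iota=\beta U/Y$. The definition of $\bar\Gamma$ and the bound $\beta\tau\le\hat P^2$ give

$$1\le\tau/T\le\bar\Gamma^{2/3},\qquad\hat P\ge\bar\Gamma^{5/6},\qquad P\sqrt J\ge\Lambda^4T.$$

Substitution then gives $J\le T$ and

$$\frac UP\le\Lambda^5\bar\Gamma^{-2/3},\quad\frac UJ\le\frac F\Lambda,\quad\iota^2JT\le\frac18,\quad\iota J\Lambda P\le\frac U2,\quad\frac{\iota J\tau}T\le\Lambda^{14}\bar\Gamma^{-1/6}.\tag{16}$$

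Let $\bar y$ be the stationary Gaussian process $\bar y_{t+1}=(1-1/T)\bar y_t+\hat P\,\mathcal N(0,1)$. Choose $y_*$ so that

$$\Pr[\bar y_t\ge y_*+3Y]=\pi_0:=\frac T{4\tau}.$$

This threshold lies between $0.6$ and $\sqrt{2\Lambda}$ standard deviations, and $Y$ is at most $2/\Lambda$ standard deviations. Hence $y_*>4Y$ and $\Pr[\bar y_t\ge y_*-4Y]\le2\pi_0$.

**The common loss.** Let $H_a$ be the even function with $H_a(0)=0$ whose derivative is its argument clipped to $[-a,a]$. Let $\chi(a)=\int_0^a\min\{b_+,1\}\,db$. For the read-out $u$, store $w$ and clock $y$, define

$$\begin{aligned}f(u,w,y)={}&\Big(\frac1\tau-\gamma\Big)\big(H_{PT}(u)+H_{PT}(w)\big)+\Big(\frac1T-\gamma\Big)H_{PT}(y)+\frac{H_U(u)}J\\&+E\,\chi\Big(\frac{\beta H_U(u)}{4E}-\frac{y-y_*}Y\Big)\\&+E\,\chi\Big(\frac{y-y_*}Y+\frac{FP}{4E}\,\chi\Big(\frac{4(w-u)}P-1\Big)\Big).\end{aligned}$$

Call the last two lines the *holding* and *transfer* terms. The function $f$ is convex because $\chi$ is convex and nondecreasing. Its gradient has norm at most $3P$, and its smoothness constant is at most

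$$\frac\beta4+C\Big(\frac1J+\frac1T+\frac{\beta^2U^2+F^2}E+\frac E{Y^2}+\frac FP\Big)\le\frac\beta2.$$

The transfer term moves an amount in $[0,F]$ from $w$ to $u$ in each step. This amount is zero when $w-u\le P/4$. The mixed derivative of the holding term in $u$ and $y$ has absolute value at most $\iota$.

Call the gate *closed* if $y\le y_*-Y$ and *open* if $y\ge y_*+Y$.

- When it is closed, the holding term has $u$-derivative $\beta H_U'(u)/4$. There is no transfer if $|w-u|\le2P$.
- When it is open, the holding term vanishes for $|u|\le P$. The transfer equals $F$ if $w-u\ge P/2$.

**The datasets and the server.** Set $c_1=0$, and set one more $c_m$ to zero if parity requires it. Split the remaining $c_m$ equally between $(0,0,\hat P)$ and $(0,0,-\hat P)$. This is the *null* dataset. The *alternative* has $c_1=(0,P,0)$. With $v=(u,w,y)$ and a fourth coordinate $o$, put

$$l_m(v,o)=f(v)+\frac{4P^2}\beta\,\chi\Big(\frac\beta{4P^2}\big(Po-\langle c_m,v\rangle\big)\Big).$$

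These losses are convex, $\beta$-smooth and $P_0$-Lipschitz.

The server sends $z^k=0$ and multipliers supported on $o$. They push $o$ upward in the first, third, fifth, ... rounds, which we call *active*, and downward in the others. Let their magnitudes grow sufficiently fast. Then, with probability arbitrarily close to one, the last $\chi'$ equals $0$ at the starting point and $1$ at all later iterates of each active round, and the reverse holds in the other rounds. Privacy passes to this limit in total variation.

An active round therefore follows

$$v_{t+1}=(1-\gamma)v_t-\nabla f(v_t)+c_{m_t}\mathbf 1_{\{t\ge1\}}+\xi_t.\tag{17}$$

Under the null, the other rounds have the same law, because the $c_m$ are symmetric. From now on, $R$ denotes the $u$-coordinate of the weighted sum.

**Typical paths.** The clock is driven by the signs of the sampled records. Replace each zero sign by a fresh uniform sign. The resulting sequence is independent of the times at which record 1 is drawn. Couple it with the innovations of $\bar y$ by [12], keeping this independence. Let $\mathcal G$ be the event that:

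- each coordinate of $\xi$ is typical;
- the coupled partial sums differ by at most $C\Lambda$;
- at most $\Lambda$ zero signs are drawn;
- $|\bar y_t|\le\hat P\sqrt{\Lambda T}$ throughout, and $|\bar y_t-\bar y_{t'}|\le Y$ whenever $|t-t'|\le n_0$.

Its complement has negligible probability.

Let $(b_u,b_w,b_y)=(\sqrt{\Lambda J},\sqrt{\Lambda\tau},2\hat P\sqrt{\Lambda T})$, and let $\mathcal X$ be the centered box with half-widths $3b_u,3b_w,3b_y$. Start in $\mathcal X$ and work on $\mathcal G$. The following estimates hold by simultaneous induction on $t$. They keep all coordinates in $[-PT,PT]$, where $H_{PT}$ is quadratic.

The holding and transfer terms push the clock by at most $E/Y=Y/(\Lambda T)$ per step. On either dataset, summation by parts and Lemma 3 give

$$|y_t-\bar y_t|\le4b_y(1-1/T)^t+C\Lambda\hat P+\sqrt{\Lambda T}+Y/\Lambda.$$

This is at most $Y$ for $t\ge\Lambda T$. Thus, for $t\ge2\Lambda T$, the gate is open at all times within $n_0$ of $t$ if $\bar y_t\ge y_*+3Y$. It is closed at all those times if $\bar y_t\le y_*-3Y$.

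Under the null, Lemma 3 gives

$$|u_t|\le3b_u(1-1/J)^t+b_u\le U/2,\qquad|w_t|\le3b_w(1-1/\tau)^t+b_w\le4P/\sqrt\Lambda.$$

So no transfer occurs. Since $S\ge100\Lambda\tau$, the transmitted average again lies in $\mathcal X$. Under the null, all rounds therefore start in $\mathcal X$, except with negligible probability.

Couple the alternative with the null using the same start, indices and noise. Let $\Delta_t$ be their difference, and let $N$ count the draws of record 1. The common map is $(1-1/\tau)$-Lipschitz on $[-PT,PT]^3$, so

$$\|\Delta_t\|\le NP\le\Lambda P,\qquad\sum_t\|\Delta_t\|\le NP\tau.\tag{18}$$

Off $\mathcal G$, the path differences and derivatives used below are bounded by a fixed power of $M$. Their contributions to expectations are negligible.

**The variance under the null.** We claim that, from every start in $\mathcal X$,

$$\operatorname{Var}_0R\le V:=C\Lambda^{16}S/\beta^2.\tag{19}$$

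Delete the inner $\chi$ term from the transfer term. This does not change the path on $\mathcal G$. Let $g_t,g_t'$ be the derivatives of $R$ with respect to $u_t,y_t$, and let $f_{uu},f_{uy},f_{yy}$ be the second derivatives including the term $\gamma\|v\|^2/2$. Almost surely, with $\omega_0=0$,

$$g_t=\omega_t+(1-f_{uu})g_{t+1}-f_{uy}g_{t+1}',\qquad g_t'=(1-f_{yy})g_{t+1}'-f_{uy}g_{t+1}.$$

On $\mathcal G$ we have $f_{uu}\ge1/J$, $f_{yy}\ge1/T$ and $|f_{uy}|\le\iota$. Hence

$$\max|g'|\le\iota T\max|g|,\qquad\max|g|\le J(4+\iota\max|g'|).$$

By (16), $\max|g|\le8J$ and $\iota\max|g'|\le1$. If the gate stays closed for the next $n_0$ steps, then $f_{uu}\ge\beta/4$ during those steps, and $|g_t|\le C/\beta$.

If $u_0=0$, then $R$ is an odd function of the noise in the $u$-coordinate. Conditional on all other randomness, its mean is zero. The Poincaré inequality gives

$$\mathbb ER^2\le CS/\beta^2+CJ^2(\pi_0S+\Lambda T)\le C\Lambda^{16}S/\beta^2.$$

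Moving $u_0$ within $\mathcal X$ changes $R$ on $\mathcal G$ by at most $24Jb_u$. Since $J\le T$, the square of this is at most $C\Lambda J^2T$. This proves (19).

**The mean under the alternative.** Put $q=S/M$. We claim that, from every start in $\mathcal X$,

$$\mathbb E_1R-\mathbb E_0R\ge cqPT/\Lambda^6.\tag{20}$$

Let $e_t$ be the $u$-coordinate of $\Delta_t$. Without the transfer, the $u$-update is increasing in $u$, has slope at most $1-1/J$ on $[-U,U]$, and is $\iota$-Lipschitz in $y$. The transfer only increases $u$. On $\mathcal G$, the negative part of $e_t$ therefore satisfies

$$e_{t+1}^-\le(1-1/J)e_t^-+\iota\|\Delta_t\|$$

as long as $e_t^-\le U/2$. By (16) and (18), this condition always holds, and

$$\sum_te_t^-\le\Lambda^{14}\bar\Gamma^{-1/6}NPT.\tag{21}$$

Now fix $t\in[S/2,S)$. Let $\mathcal A_t$ be the event that:

1. record 1 is drawn exactly once in the round, at a time in $[t-\tau/8,t-\tau/16]$;
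2. $\bar y_t\ge y_*+3Y$;
3. at most $4\Lambda T$ times $i\in[t-\tau,t]$ have $\bar y_i>y_*-3Y$.

The first condition has probability at least $c\tau/M$ and is independent of the others. Condition on a value $\bar y_t\in[y_*+3Y,\hat P\sqrt{\Lambda T}]$. For $t-i\ge\Lambda T$, the Gaussian $\bar y_i$ then has mean at most $Y$ and at most its stationary variance. It exceeds $y_*-3Y$ with probability at most $2\pi_0$. The expected count in the third condition is therefore at most $2\Lambda T$. Markov's inequality gives

$$\Pr(\mathcal A_t\cap\mathcal G)\ge c\pi_0\tau/M\ge cT/M.$$

On this event, the total transfer before time $t$ is at most $4\Lambda TF=4P/\Lambda$. During the last $n_0$ steps, the gate is open and the alternative has

$$w\ge\tfrac78P-4P/\Lambda-4P/\sqrt\Lambda\ge\tfrac34P.$$

For $-U\le u\le P/4$, the holding term vanishes and the transfer equals $F$. The term $H_U/J$ changes the difference of the two paths by at most $2U/J\le F/2$. The full $u$-update is increasing in $u$, so during these steps

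$$e_{i+1}\ge(1-1/\tau)\min\{e_i,P/8\}+F/2.$$

Starting from $e_{t-n_0}\ge-U/2$, we obtain $e_t\ge Fn_0/4-U/2\ge P/(8\Lambda^6)$. Sum over $t$ and subtract the contribution (21), using $\mathbb EN=q$ and $\bar\Gamma\ge\Lambda^{200}$. This proves (20).

**The test.** We finish with a moment argument of the kind used in tracing attacks [9]. Let $R^{(k)}$ be the value of $R$ in round $k$, and define the transcript statistic

$$W=\sum_{k\text{ active}}\mathbf 1_{\{x^k\in\mathcal X\}}\big(R^{(k)}-\mathbb E_0[R^{(k)}\mid x^k]\big),$$

ignoring the coordinate $o$ of $x^k$. Under the null, $W$ has mean zero and second moment at most $KV$.

If the protocol is private, each $x^k$ lies in $\mathcal X$ with probability at least $1/2$ under the alternative too. By (20), $\mathbb E_1W\ge cKqPT/\Lambda^6$. Separating conditional means from martingale increments, and using (18), (19) and $\mathbb EN^2\le2q$, gives

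$$(\mathbb E_1W^2)^{1/2}\le C\sqrt{KV}+CP\tau\big(Kq+\sqrt{Kq}\big).$$

Lemma 2 and Cauchy–Schwarz give

$$\mathbb E_1W\le(2\epsilon+\sqrt\delta)\sqrt{KV}+\sqrt\delta\,(\mathbb E_1W^2)^{1/2}.$$

By (1), $\sqrt\delta\le\epsilon$ and $\delta/q\le1/S$. Hence

$$cKqPT/\Lambda^6\le C\epsilon\sqrt{KV}+CKqP\tau/\sqrt S.$$

The last term is absorbed into the left side, since $\tau/(T\sqrt S)\le\sqrt\tau/T\le\bar\Gamma^{-1/6}$. Substituting $V$, $q$ and $T=\bar\Gamma/\beta$, we conclude that

$$P\bar\Gamma\le C\Lambda^{14}\frac{M\epsilon}{\sqrt{KS}}=C\Lambda^{14}\sqrt B.$$

This proves (c). ∎

## References

1. Abadi, M., et al.: Deep learning with differential privacy. In: ACM CCS, pp. 308–318 (2016)
2. Altschuler, J.M., Chewi, S.: Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520 (2023)
3. Altschuler, J.M., Talwar, K.: Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. In: NeurIPS (2022). arXiv:2205.13710
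4. Annamalai, M.S.M.S.: It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496 (2024)
5. Arnaudon, M., Thalmaier, A., Wang, F.-Y.: Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math. **130**, 223–233 (2006)
6. Cyffers, E., Bellet, A., Basu, D.: From noisy fixed-point iterations to private ADMM for centralized and federated learning. In: ICML (2023)
7. Ding, J., Errapotu, S.M., Zhang, H., Gong, Y., Pan, M., Han, Z.: Stochastic ADMM based distributed machine learning with differential privacy. In: SecureComm 2019, LNICST 304, pp. 257–277 (2019)
8. Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. **9**(3–4), 211–407 (2014)
9. Dwork, C., Smith, A., Steinke, T., Ullman, J., Vadhan, S.: Robust traceability from trace amounts. In: FOCS (2015)
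10. Feldman, V., Koren, T., Talwar, K.: Private stochastic convex optimization: optimal rates in linear time. In: STOC (2020). arXiv:2005.04763
11. Feldman, V., Mironov, I., Talwar, K., Thakurta, A.: Privacy amplification by iteration. In: FOCS (2018). arXiv:1808.06651
12. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete **32**, 111–131 (1975)
13. Steinke, T., Nasr, M., et al.: The last iterate advantage: empirical auditing and principled heuristic analysis of differentially private SGD. In: ICLR (2025). arXiv:2410.06186
14. Wang, D., Ye, M., Xu, J.: Differentially private empirical risk minimization revisited: faster and more general. In: NeurIPS, pp. 2722–2731 (2017)
15. Ye, J., Shokri, R.: Differentially private learning needs hidden state (or much faster convergence). In: NeurIPS (2022). arXiv:2203.05363
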